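# A SHORT CORRECTNESS PROOF FOR THE *b*-SUITOR ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Khan et al. that, when ties are broken consistently, the $b$-Suitor algorithm returns the same $b$-matching as the Greedy algorithm, and so attains at least half the maximum weight in a graph with nonnegative edge weights. The equality follows from one observation, that a neighbor which is ineligible for a proposal stays ineligible, and one induction on the edges. It needs no case analysis of the execution, no separate proof that proposals become mutual, and no reduction to stable marriage. The proof is self-contained and holds for all capacities and all processing orders. It also covers the shared-memory algorithm, provided that tests and updates are atomic and threads make progress.

**Key words.** $b$-matching, greedy algorithm, proposal algorithms, approximation algorithms

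**AMS subject classifications.** 05C70, 05C85, 68W25

## 1. Introduction.

We give a new, short proof that the $b$-Suitor algorithm of Khan et al. [6] computes the Greedy $b$-matching. The Greedy algorithm scans the edges from heaviest to lightest and never revises a decision. The $b$-Suitor algorithm lets the vertices propose to their neighbors in any order, and a later proposal may annul an earlier one. The main theorem of [6], Theorem 3.4 there, states that the two algorithms nevertheless select the same edges when they break ties consistently, and hence that $b$-Suitor is a half-approximation algorithm.

The obstacle to a proof is that proposals are directed and edges are not. Earlier arguments either show separately that proposals end up mutual, or pass to a stable marriage instance and show that it has a unique solution. We instead check that each direction of each edge obeys the Greedy rule. The rule is symmetric in the two endpoints, so mutuality needs no further proof.

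This paper contributes the following.

1. We prove the theorem of [6] in full, including termination and the approximation ratio, without invoking any earlier result.
2. We use the one lemma of that proof to cover the variants in [6] and, under the atomicity and progress assumptions of section 3.3, the parallel algorithm.

Section 2 fixes notation and reviews earlier work. Section 3 states the algorithm and proves the theorem; the whole sequential proof is in section 3.2. Section 4 compares it with earlier proofs, and section 5 concludes.

## 2. Background.

Let $G=(V,E)$ be a finite simple graph with $m$ edges, weights $W:E\to\mathbb{R}_{\ge 0}$, and integer capacities $b(v)\ge 0$. Put $B=\sum_{v}b(v)$. A *$b$-matching* is a set of edges containing at most $b(v)$ edges at each vertex $v$. We write $W(F)$ for the total weight of a set of edges $F$.

Ties are *broken consistently* if both algorithms use one strict total order on $E$ that refines the order by weight. From now on, "heavier" and "lighter" refer to this order. The rule in [6] prefers the lower-numbered neighbor. It is obtained by listing edges of equal weight by increasing sum of their endpoint numbers, with any remaining ties settled arbitrarily. We compare two neighbors of a vertex by comparing the edges that join them to it.

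The Greedy algorithm scans the edges from heaviest to lightest and keeps each edge that fits. Let $M$ be its output, and let $d_e(x)$ be the number of edges of $M$ at $x$ that are heavier than $e$. By definition, for every edge $e=(u,v)$,

$$
e\in M \iff d_e(u)<b(u)\ \text{ and }\ d_e(v)<b(v). \tag{2.1}
$$

**2.1. Earlier proofs.** Manne and Halappanavar [8] introduced the Suitor algorithm for $b\equiv 1$ and showed that it computes the Greedy matching. Khan et al. [6] extended the algorithm and the theorem to general $b$. For the ratio $1/2$ they rely on Mestre's analysis of Greedy on $k$-extendible systems [11]; the case $b\equiv1$ is classical [2].

Manne, Naim, Lerring, and Halappanavar [9] formulated greedy matching problems as stable marriage problems. Algorithms of the Suitor type then become cases of the proposal algorithms of Gale and Shapley [5] and McVitie and Wilson [10]. This is the simplest earlier route to the theorem that we know. It rests on the uniqueness of the stable solution when all preferences come from one strict order on the edges; see also [1, 7].

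**2.2. Ideas that we borrow.** Lemma 3.1 is a form of the observation, going back to [5], that the receiver of proposals only trades up. The second case of our inductive step is the Gale–Shapley stability argument applied to a single pair.

Induction from the heaviest edge downward is standard in this area. The closest instance to ours is due to Bakhshan et al. [3, Theorem 4.5], who analyze a different algorithm, based on voting. Our first case is the same capacity count as theirs.

A work list holding $b(v)$ copies of each vertex appears in Brandt-Tumescheit, Gerharz, and Meyerhenke [4, Appendix A]. The charging argument for the ratio $1/2$ is the usual one, and we include it for completeness. Our contribution is to combine these ideas so that the intermediate results of the earlier proofs are no longer needed.

## 3. New proof for the $b$-Suitor algorithm.

**3.1. Sequential $b$-Suitor algorithm.** Each vertex $u$ owns $b(u)$ *tokens*, one for each proposal that it may have outstanding. It proposes to a neighbor $v$ by placing a token in a set $S(v)$. While the token is there, we write $u\in S(v)$, call $u$ a *suitor* of $v$, and say that the token *lies on* the edge $(u,v)$.

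A neighbor $v$ of $u$ is *ineligible* for $u$ if

$$
u\in S(v)\quad\text{or}\quad v \text{ has at least } b(v) \text{ suitors heavier than } u, \tag{3.1}
$$

and is *eligible* otherwise.

**Algorithm 1.** The $b$-Suitor algorithm, with an arbitrary processing order.

```
1  put all tokens in a list L, and let every S(v) be empty
2  while L is not empty do
3      take any token from L, and let u be its owner
4      if some neighbor is eligible for u then
5          put the token in S(v), where v is the heaviest such neighbor
6          if |S(v)| > b(v) then evict the lightest suitor's token to L
7      else discard the token
8  return the edges (u,v) with u in S(v) and v in S(u)
```

A *step* is one pass through the loop. After every step, $S(v)$ holds at most $b(v)$ tokens, and they have distinct owners.

Algorithms 1 and 2 of [6] are the case in which $L$ is a stack, initially grouped by vertex. Their array $T(u)$ is $\{v: u\in S(v)\}$. Their eligibility test asks that $v\notin T(u)$ and that $S(v)$ have a vacancy or a suitor lighter than $u$, which is the negation of (3.1). Their recursive call processes the token just evicted. Their **break** statement discards tokens whose searches would repeat one that has just failed.[^1]

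[^1]: In [6] a vacancy has weight zero, so it ties with an edge of weight zero. This tie must also be broken in the same way by both algorithms, and we let the edge win. If the vacancy wins, both algorithms ignore edges of weight zero. Theorem 3.2 then applies to the graph without those edges, which has the same optimal weight.

**3.2. Proof of correctness.**

**Lemma 3.1.** *Once $v$ is ineligible for $u$, it remains so.*

*Proof.* Condition (3.1) could be destroyed only by evicting from $S(v)$ either $u$ or a suitor heavier than $u$. But the evicted suitor is the lightest of $b(v)+1$, so the $b(v)$ that remain are then all heavier than $u$. ∎

**Theorem 3.2** (Khan et al. [6]). *If ties are broken consistently, every execution of Algorithm 1 terminates, and at termination*

$$
u\in S(v)\iff (u,v)\in M \tag{3.2}
$$

*for every ordered pair of adjacent vertices $u,v$. Thus the algorithm returns the Greedy $b$-matching $M$. For nonnegative weights, $W(M)\ge\frac12 W(M^*)$ for every $b$-matching $M^*$.*

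*Proof. Termination.* A proposal from $u$ to $v$ makes $v$ ineligible for $u$, so by Lemma 3.1 it is never repeated. Every other step discards a token. Hence there are at most $2m+B$ steps.

*Equality.* Consider the final state. Let $e=(u,v)$, and assume inductively that (3.2) holds in both directions on all heavier edges. Then exactly $d_e(u)$ tokens of $u$ lie on edges heavier than $e$, and $v$ has exactly $d_e(v)$ suitors heavier than $u$.

Suppose that $u\in S(v)$. This proposal takes one further token of $u$ and one further place in $S(v)$. So $d_e(u)<b(u)$ and $d_e(v)<b(v)$, and $e\in M$ by (2.1).

Suppose that $u\notin S(v)$. If $v$ is ineligible for $u$, then $d_e(v)\ge b(v)$. If $v$ is eligible, then by Lemma 3.1 it always was, so $u$ never discarded a token or placed one on an edge lighter than $e$. Since $L$ is empty and $u\notin S(v)$, all tokens of $u$ then lie on edges heavier than $e$, which gives $d_e(u)=b(u)$. Either way $e\notin M$ by (2.1). This proves (3.2).

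*Weight.* By (2.1), each edge of $M^*\setminus M$ can be assigned to an endpoint $v$ at which $M$ has $b(v)$ edges, all heavier than it. Since $M^*$ has at most $b(v)$ edges at such a vertex, $M\setminus M^*$ has at least as many edges there as $M^*\setminus M$. We can therefore charge the edges assigned to $v$ to distinct heavier edges of $M\setminus M^*$ at $v$. An edge is charged at most once at each endpoint, so $W(M^*\setminus M)\le 2W(M\setminus M^*)$. Adding $W(M^*\cap M)\le 2W(M^*\cap M)$ gives $W(M^*)\le 2W(M)$. ∎

**3.3. The parallel $b$-Suitor algorithm.** In the shared-memory algorithm [6, Algorithm 3], the queues and proposal counters represent the list $L$. A thread handling a token of $u$ tests neighbors without locking them, while other threads may be changing their suitors. The search ends in one of two ways.

- Every neighbor has tested ineligible. The thread then discards the token.
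- Some neighbor $p$ has tested eligible, and every heavier neighbor has tested ineligible. The thread then locks $p$ and tests it again. If $p$ is still eligible, the thread performs lines 5–6 with $v=p$. Otherwise it starts a new search.

We make three assumptions. Each test is atomic. A successful retest and its update, including the return of an evicted token, take effect as one atomic action. Every thread with work to do eventually proceeds. A search as a whole need not be atomic, and it may reuse earlier findings of ineligibility.

**Corollary 3.3.** *Under these assumptions, and with ties broken consistently, the parallel algorithm terminates and returns $M$.*

*Proof.* Regard a token as belonging to $L$ until it is placed or discarded, and list the placements and discards in order of time. The proof of Lemma 3.1 uses only the eviction rule, so a neighbor that has tested ineligible stays ineligible. Hence a token is discarded only when its owner has no eligible neighbor, and is placed only with the heaviest eligible neighbor. The listed actions are therefore steps of Algorithm 1, and there are finitely many.

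A neighbor that fails a retest for $u$ never again tests eligible for $u$, so each step needs only finitely many searches. The threads thus carry out a complete execution of Algorithm 1, and Theorem 3.2 applies. ∎

**3.4. Variants of the $b$-Suitor algorithm.** The sequential variants in [6, section 3.4] need no further proof. Eager processing, delayed processing, and reordering of the vertices are choices of the token in line 3. Full and partial sorting of the adjacency lists are ways to find $v$ in line 5. By Lemma 3.1, a scan of a sorted list never needs to return to a neighbor that it has passed.

## 4. Comparison with earlier proofs.

Table 1 lists what each approach establishes in order to identify the output with $M$. The approximation ratio is a separate argument in all three.

TABLE 1. *Ingredients of three proofs that $b$-Suitor agrees with Greedy.*

| | Khan et al. [6] | Via stable marriage [5, 9] | Section 3.2 |
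|---|---|---|---|
| Auxiliary instance | None | Two copies of each vertex, and a correspondence between executions | None |
| Analysis of the execution | Induction on proposals, with three cases and cascades of annulments | Receivers only trade up, and hence the outcome is stable | Lemma 3.1 |
| Mutuality of proposals | A separate lemma | From uniqueness of the stable solution | Contained in (3.2) |
| Comparison with Greedy | A second induction, and a check that edges stay matched | Induction showing that the doubled Greedy solution is the only stable one | One induction, by counting |

The stable marriage route is brief when its ingredients are quoted, but for general $b$ they are needed in their many-to-many forms. Section 3.2 quotes nothing. It also avoids defining stability or blocking pairs, because the induction hypothesis turns the numbers of heavier proposals directly into the two numbers that Greedy tests in (2.1).

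Apart from the rules of the algorithm, the proof uses one fact about the history of the execution and one global order on the edges. Two examples with $b\equiv1$ show that something of each kind is necessary.

*History.* Take a path with three edges of weights $1,3,2$, and put mutual proposals on the two outer edges. This state respects all capacities and has $L$ empty, yet Greedy selects the middle edge. So the stopping condition alone does not imply the theorem.

*A global order.* Take a triangle with equal weights, and let each vertex break its tie in favor of its clockwise neighbor. Lemma 3.1 still holds, but the algorithm stops with three proposals, none of them mutual. So mutuality does not follow from the rankings at individual vertices alone.

## 5. Conclusions.

With consistent tie-breaking, the final proposals of $b$-Suitor satisfy the recurrence that defines the Greedy $b$-matching. Checking this takes a count of tokens and the fact that ineligibility is permanent. That fact also gives termination and, when tests and updates are atomic and threads make progress, the correctness of the parallel algorithm.
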